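# Smooth taut strings and spurious local extreme values at a peak

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ equispaced observations of a $C^2$ signal in Gaussian white noise and the smooth taut string of Kovac (2007), without monotonicity constraints. We ask how few local extreme values it can have on an interval around a non-degenerate interior peak if its uniform error there is at most $b\to0$. The local weights may be chosen in the best possible way, even with knowledge of the signal. With probability tending to one,

- no weights achieve $b\ll n^{-2/5}$,
- for $n^{-2/5}\ll b\ll n^{-2/5}(\log n\log\log n)^{1/5}$ the minimum number is $n^{2/5+o(1)}$,
- for $n^{-2/5}(\log n\log\log n)^{1/5}\ll b\ll(\log n/n)^{2/5}$ it is polylogarithmic, with an exponent that we determine,
- for $b\gg(\log n/n)^{2/5}$ it is one.

At the last threshold we find the exact limit law. The results hold for all differentiable convex penalties on first differences with a unique minimum at zero. The main tool is a lower bound for the number of times Brownian motion crosses a Lipschitz curve, valid for all such curves at once.

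*Key words:* Nonparametric regression, modality, taut string, points of increase, local time.

## 1 Accuracy and modality

### 1.1 Introduction

A fit to a noisy peak should reproduce its height and shape and should show it as a single peak. The taut string is good at the second task but is piecewise constant. To obtain smoother fits Kovac (2007) minimises

$$Q(f)=\sum_{i=1}^n(y_i-f_i)^2+\sum_{k=1}^{n-1}\lambda_k\,g_k(f_{k+1}-f_k)\tag{1}$$

with differentiable convex $g_k$, in particular the arc length $g_k(x)=\sqrt{(t_{k+1}-t_k)^2+x^2}$. The weights $\lambda_k$ are reduced locally until the residuals pass a multiresolution test. For a piecewise constant signal he observes small spurious extremes, and removes them with monotonicity constraints taken from a preliminary fit.

Could better weights, or another differentiable penalty, make these constraints unnecessary? We answer this at a smooth peak by optimising over all weights. Our lower bounds therefore apply to every rule for choosing them. The matching upper bounds are existence statements, with weights that depend on the signal as well as the data. All local extreme values are counted, however small.

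The obstruction has a simple source. A minimiser of (1) increases exactly where the cumulative residuals are negative and decreases exactly where they are positive. To produce a single peak they must pass from negative to positive values without turning back. Since they behave like a random walk, they can rarely do so unless the bias gives them a drift.

### 1.2 Previous work

For the total variation penalty, consistent estimation of the modality goes back to Davies and Kovac (2001). Dümbgen and Kovac (2009) characterise the solutions for arbitrary local weights. Davies, Kovac and Meise (2009) show that the simplest function in a multiresolution confidence region has the correct modality asymptotically. Spurious modes of kernel estimators are counted by Mammen, Marron and Fisher (1992). None of these results covers differentiable penalties with data-dependent weights. From Kovac (2007) we take the functional (1) and its first-order conditions.

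Dvoretzky, Erdős and Kakutani (1961) proved that Brownian motion has no points of increase. Knight (1981) and Berman (1983) derived this from properties of local time. Peres (1996) showed that a symmetric random walk of $n$ steps has a point of increase with probability of order $1/\log n$. We use both the local time idea and Peres's comparison of the expected number of such points with its conditional expectation. We need to go further in two respects: a sharp constant for small unequal drifts, and a count of crossings that is uniform over curves. Bass and Burdzy (2001, 2023) bound Brownian local time from above uniformly over Hölder curves. Our bound is in the opposite direction.

Section 2 states the results on strings and Section 3 the results on random walks behind them. Section 4 treats the multiresolution criterion. All proofs are in Section 5.

## 2 The best smooth taut string

### 2.1 The model and the class of strings

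Let $y_i=\mu_i+\sigma\varepsilon_i$, where $\mu_i=\mu(i/n)$, $\sigma>0$ and the $\varepsilon_i$ are independent $N(0,1)$. Throughout, $\mu\in C^2[0,1]$ and the compact interval $J\subset(0,1)$ are fixed. We assume that $\mu'$ has exactly one zero $t_0$ in $J$, that $t_0$ is interior to $J$, and that $\mu''(t_0)=-2\kappa<0$. Put $J_n=\{i:i/n\in J\}=\{n_1,\dots,n_2\}$.

Each $g_k$ is convex and differentiable with a unique minimum at $0$, and may depend on $n$. A *smooth string* is the minimiser of (1) for some positive weights. A *constrained string* minimises (1), for some positive weights and some signs $e_k=\pm1$, subject to $e_k(f_{k+1}-f_k)\ge0$ for all $k$. Write

$$\Delta_kf=f_{k+1}-f_k,\qquad R_k=\sum_{i\le k}(y_i-f_i).$$

We call $f$ a *weak string* if $R_n=0$ and $R_k\Delta_kf\le0$ for all $k<n$.

**Lemma 1**

*(i) A vector $f$ is a smooth string if and only if $R_n=0$ and $\operatorname{sign}\Delta_kf=-\operatorname{sign}R_k$ for all $k<n$.*

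*(ii) Every constrained string is a weak string.*

*(iii) Every weak string is a limit of smooth strings. It is also a limit of constrained strings, for any signs $e_k$ whose constraints it satisfies.*

The *error* of $f$ is $\max_{i\in J_n}|f_i-\mu_i|$. Its number of local extreme values on $J_n$ is the number of sign changes of $\Delta_kf$, $n_1\le k<n_2$, with zeros omitted. For a smooth string this is the number of sign changes of $R_k$.

### 2.2 Three thresholds

Let $M_n(b)$ be the smallest number of local extreme values on $J_n$ among smooth strings with error at most $b$, and $\infty$ if there is no such string. By Lemma 1 it does not depend on the $g_k$. Put

$$T=\frac{n\,b^{5/2}}{\sigma^2\sqrt\kappa},\qquad\omega_n=\sqrt{\log n\,\log\log n}.$$

**Theorem 1** *In the setting of Section 2.1 let $b=b_n\to0$.*

*(i) If $T\to0$, then $P(M_n(b)=\infty)\to1$.*

*(ii) If $T\to\infty$ and $T/\omega_n\to0$, then $M_n(b)=n^{2/5+o_P(1)}$. The lower bound does not require $T\to\infty$.*

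*(iii) If $T/\omega_n\to\infty$ and $T/\log n\to0$, then $M_n(b)=(\log n)^{5/3+o_P(1)}\,T^{-4/3}$.*

*(iv) If $T/\log n\to\theta\in[0,\infty]$, then $P(M_n(b)=1)\to1-e^{-20\theta/3}$.*

For $b=n^{-2/5}(\log n)^\beta$ this gives the following values.

| Range | $M_n(b)$ |
|---|---|
| $\beta<0$ | $\infty$ |
| $0<\beta\le1/5$ | $n^{2/5+o(1)}$ |
| $1/5<\beta<2/5$ | $(\log n)^{(5-10\beta)/3+o(1)}$ |
| $\beta>2/5$ | $1$ |

Part (iv) can be read as a limit law. If $b^*$ is the infimum of the errors of smooth strings with exactly one local extreme value on $J_n$, then $n(b^*)^{5/2}/(\sigma^2\sqrt\kappa\log n)$ is asymptotically exponential with mean $3/20$.

The rate $(\log n/n)^{2/5}$ is also the minimax uniform rate for twice differentiable signals (Stone, 1982). Here, however, it is a barrier for each single signal, even for a known parabola. No rule for the weights can, with probability tending to one, both find the correct modality and keep the error below a fixed multiple of this rate.

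### 2.3 Monotonicity constraints

With constraints only the first threshold remains.

**Theorem 2** *In the setting of Section 2.1 let $b\to0$. The following hold with probability tending to one. If $T\to0$, no constrained string has error at most $b$. If $T\to\infty$, some constrained string has error at most $b$ and exactly one local extreme value on $J_n$.*

In the range of Theorem 1(ii) the constraints therefore reduce the best possible modality from $n^{2/5+o(1)}$ to one.

## 3 Crossing a random walk

### 3.1 Points of increase

Let $(W_k)_{k\in\mathbb Z}$ be a random walk with $W_0=0$ and standard normal steps $\varepsilon_k$. For $0<a\le a'$ and $h\ge0$ we call $p$ an *$(a,a',h)$-point* if

$$W_p-W_k>-a(p-k)\ \text{ for all }k<p,\qquad W_k-W_p>-a'(k-p)-h\ \text{ for all }k>p.\tag{2}$$

We call $p$ a *reflected* point if $-p$ is a point of the walk $(-W_{-k})$.

**Lemma 2** *Let $b\to0$ and $\Lambda=\log(1/b)$.*

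*(i) Fix $N$ and numbers $0<\alpha_j\le\alpha_j'$. Let $I_1,\dots,I_N$ be disjoint intervals with $|I_j|b^2/\Lambda\to\xi_j\in(0,\infty)$, and let $h=0$ or $h=\Lambda$. The probability that no $I_j$ contains an $(\alpha_jb,\alpha_j'b,h)$-point tends to $\exp(-2\sum_j\alpha_j\alpha_j'\xi_j)$. The same holds if reflected points are used in some of the intervals.*

*(ii) If $\alpha>0$ is fixed and $|I|b^2/\Lambda\to\infty$, then with probability tending to one the number of $(\alpha b,\alpha b,0)$-points in the interval $I$ is at least $\Lambda$.*

### 3.2 Lipschitz curves

The absence of points of increase forces only a few additional sign changes. The polynomial bound in Theorem 1(ii) comes from the next result. A *crossing* of $[x-w,x+w]$ by a continuous function is a time interval at whose ends the function takes the two values $x\pm w$, and inside which it lies strictly between them.

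**Theorem 3** *Let $B$ be a standard Brownian motion and $0<\epsilon<1$. For $K\ge1$ and $0<\delta\le1/2$ the following holds with probability at least $1-C_\epsilon K/\log(1/\delta)$. For every 1-Lipschitz function $\gamma$ and all $0\le u<v\le K$ such that $Z=B-\gamma$ satisfies $Z(u)\le-1$ and $Z(v)\ge1$, the function $Z$ has at least $\delta^{-1+\epsilon}$ crossings of $[-\delta,\delta]$ in $[u,v]$.*

The curve may be chosen after the whole Brownian path has been seen.

## 4 An application to the multiresolution criterion

Kovac (2007) requires, with $\tau=2$, that

$$\Big|\sum_{i\in I}(y_i-f_i)\Big|\le\sigma\sqrt{\tau|I|\log n}\quad\text{for all intervals }I.\tag{3}$$

At a peak this allows a bias of exactly the critical order in Theorem 1(iv).

**Theorem 4** *There is an absolute constant $C$ such that, in the setting of Section 2.1 and for each fixed $\tau>0$, the following holds with probability at least $e^{-C\tau}-o(1)$. Every smooth string satisfying (3) has at least two local extreme values within distance $5(\tau\sigma^2\log n/(\kappa^2n))^{1/5}$ of $t_0$.*

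Thus no choice of weights that enforces (3) estimates the local modality consistently, however large $\tau$ is. Our constant $C$ is large, so the theorem is not a useful numerical bound.

## 5 Proofs

We write "whp" for "with probability tending to one", and $c,C$ for positive constants. Integer parts of large lengths are omitted.

Let $\pi(a)=P(W_j+aj>0\text{ for all }j\ge1)$. Then $\pi(a)\sim\sqrt2\,a$ as $a\downarrow0$ (Chang and Peres, 1997). We also use

$$P\big(|W_k-W_j|\ge a|k-j|\text{ for some }j\in I,\ |k-j|\ge s\big)\le C(1+|I|/s)e^{-ca^2s},\tag{4}$$

$$P(W_j\le aj\text{ for }1\le j\le s)\le C(a+s^{-1/2}).\tag{5}$$

For (4), cut $I$ into pieces of length $s/2$, bound the oscillation on each, and use $P(W_j\ge aj\text{ for some }j\ge s)\le e^{-a^2s/2}$. For (5), increase $a$ to $\max(a,s^{-1/2})$. By Harris's inequality and the last bound, the probability is then at most $\pi(a)/(1-e^{-1/2})$.

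### 5.1 Proof of Lemma 1

Summing partial derivatives, as in Lemma 1 of Kovac (2007), shows that $f$ minimises (1) if and only if $R_n=0$ and $2R_k=-\lambda_kg_k'(\Delta_kf)$ for all $k<n$. Since $g_k'(x)$ has the sign of $x$, this gives (i). Under constraints we still have $R_n=0$, and the $k$th equation holds whenever $\Delta_kf\ne0$. This gives (ii).

For (iii) normalise $g_k(0)=0$ and let $f$ be a weak string. Choose

$$\lambda_k=\eta-2R_k/g_k'(\Delta_kf)\ \text{ if }\Delta_kf\ne0,\qquad\lambda_k=1/\eta\ \text{ otherwise}.$$

Let $Q_\eta$ be the resulting functional and $f^\eta$ its minimiser, with or without the constraints. Let $Q_0$ retain only the penalties of the first kind, with $\eta=0$. Then $Q_\eta(f^\eta)\le Q_\eta(f)\to Q_0(f)$ as $\eta\downarrow0$.

Hence $f^\eta$ is bounded, and each limit point $f^*$ satisfies $Q_0(f^*)\le Q_0(f)$ and has $\Delta_kf^*=0$ wherever $\Delta_kf=0$. By summation by parts, the derivative of $Q_0$ at $f$ vanishes along this subspace. Strict convexity gives $f^*=f$. ∎

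### 5.2 Proof of Lemma 2

Put $\ell=b^{-2}$, $a=\alpha b$ and $a'=\alpha'b$, where $\alpha\le\alpha'$.

*Renewal structure.* The first condition in (2) depends on the past of $p$ and has probability $\pi(a)$. The second depends on the future, and we call its probability $\pi_h$. The first implies $W_p+a'p>W_q+a'q$ for all $q<p$. So if $p$ is a point, an earlier $q$ can violate its second condition only at times $k\le p$.

The event that $p$ is the first point of a given interval is therefore the intersection of an event in the past of $p$ with the second condition at $p$. Given this event, $p+j$ is a point with probability

$$u(j)=P\big(W_i+a'i>-h\text{ for }1\le i\le j,\ \ W_j-W_i>-a(j-i)\text{ for }0\le i<j\big).$$

Let $U(s)=\sum_{j=0}^su(j)$, and let $P_s$ be the probability that an interval of length $s$ contains a point. Counting the points in the interval, and then in its extension by $\ell$, gives

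$$\frac{\pi(a)\pi_h\,s}{U(s)}\le P_s\le\frac{\pi(a)\pi_h\,(s+\ell)}{U(\ell)}.\tag{6}$$

We claim that

$$P_s=(2+o(1))\,aa's/\Lambda\qquad\text{uniformly for }\Lambda^{1/4}\ell\le s\le\Lambda^{1/2}\ell.\tag{7}$$

As $P_s$ increases with $h$, we need the lower bound only for $h=0$ and the upper bound only for $h=\Lambda$. Also $u(j)$ increases with both drifts. So we may bound $U$ by taking both drifts equal to $a'$, or both equal to $0$.

For equal drifts let $V$ be the walk with that drift, and $\zeta$ the first time $j\ge1$ with $V_j\le-h$. Then $U(s)$ is the expected number of strict ascending ladder epochs in $[0,s]$ before $\zeta$, counting $0$. The mean ladder height $\chi$ equals $a'/\pi(a')$ for drift $a'$, by duality, and $1/\sqrt2$ for drift $0$ (Spitzer, 1960). In both cases $\chi\to1/\sqrt2$. Overshoots have uniformly Gaussian tails and mean at most one. Wald's identity for the ladder heights therefore gives

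$$\chi U(s)=\int_0^\infty P\Big(\max_{j\le s\wedge\zeta}V_j>x\Big)\,dx+O(1).\tag{8}$$

*The case $h=0$, with drift $a'$.* From above $x$ the walk stays positive for ever with probability at least $1-e^{-2a'x}$. The integrand in (8) is thus at most $\pi(a')(1+1/(2a'x))$. Use this for $1\le x\le\Lambda^{4/5}/b$. Larger $x$ contribute $o(1)$, by the Gaussian tail of $\max_{j\le s}V_j$. We obtain $U(s)\le(1+o(1))\Lambda$. Since $\pi(a)\pi_0\sim2aa'$, the lower bound in (7) follows.

*The case $h=\Lambda$, with drift $0$.* For $x\ge h$, optional stopping shows that the walk leaves $(-h,x]$ upwards with probability at least $h/(x+h+1)$, and that the mean exit time is at most $Cxh$. Hence

$$\chi U(\ell)\ge\int_h^{1/b}\Big(\frac h{x+h+1}-Cxhb^2\Big)dx-O(1)=(1-o(1))h\Lambda.$$

Optional stopping of $\exp(-2a'(W_j+a'j))$ gives $\pi_h\le2a'(h+C)$. With (6), this completes the proof of (7).

*Independence.* Call $p$ a *local* point if (2) holds for $|k-p|\le\Lambda^{1/4}\ell$. By (4), all local points in the $I_j$ are points, except with probability $O(\Lambda e^{-c\Lambda^{1/4}})$.

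Cut each $I_j$ into blocks of length $\Lambda^{1/2}\ell$, flanked by gaps of length $3\Lambda^{1/4}\ell$. By (7), the gaps and the remainders whp contain no point. The events that the different blocks contain local points, reflected or not, are independent. Multiplying their complementary probabilities and using (7) proves (i).

For (ii), the first half of $I$ contains a point whp, by (i). By the renewal structure the gaps after the first point are independent and identically distributed. Their mean is $\pi(a)^{-2}=O(\ell)$, since the points form a stationary set of density $\pi(a)^2$. The next $\Lambda$ points thus lie within distance $O_P(\Lambda\ell)=o_P(|I|)$. ∎

### 5.3 Proof of Theorem 3

In this proof $\Lambda=\log(1/\delta)$. We may assume that $\delta$ is small and $K\le\Lambda$. Put $h=\delta^{\epsilon/2}$, and let $L^x(I)$ be the local time of $B$ at level $x$ during $I$.

*Step 1: thin indices.* Let $S_0=0$. Let $S_{i+1}$ and $S_i'$ be the first times after $S_i$ at which $|B-B(S_i)|$ equals $h$ and $3h$, respectively. We call the $S_i$ grid times. Each $S_i'$ is also a grid time. Except with probability $CKh^{-2}e^{-ch^{-1/4}}$,

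$$S_i'-S_i\le h^{7/4}\quad\text{whenever }S_i\le K.\tag{9}$$

If $B(S_i')=B(S_i)\pm3h$, we call $i$ *thin* if $L^x([S_i,S_i'])<h^{5/4}$ for some $x$ between $B(S_i)$ and $B(S_i)\pm2h$, with the same sign.

By the Ray–Knight theorem (Mörters and Peres, 2010, Chapter 6), for Brownian motion run from $0$ until it hits $3h$, the local times at the levels $3h-z$, $0\le z\le3h$, are distributed as $|\beta(z)|^2$. Here $\beta$ is a planar Brownian motion started at the origin. By Spitzer's (1958) estimate for hitting a small disc, the probability that $i$ is thin, given the past at $S_i$, is at most

$$2P\Big(\min_{1\le z\le3}|\beta(z)|<h^{1/8}\Big)\le q:=\frac C{\log(1/h)}.$$

Assume (9) and consider an upward crossing of $[-5h,5h]$ by $Z$. The first grid time in it has $Z<0$. Let $S_i$ be the last grid time in it with $Z(S_i)\le0$. On $[S_i,S_i']$ the curve $\gamma$ varies by at most $h/2$, so $Z<5h$ there, and $[S_i,S_i']$ lies inside the crossing. Since $Z(S_{i+1})>0$ and $Z(S_i')>0$,

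$$B(S_i')=B(S_i)+3h,\qquad B(S_i)\le\gamma(S_i)\le B(S_i)+3h/2.$$

Downward crossings are given an index in the same way. If the index of some crossing in $[u,v]$ is not thin, there are an interval $I\subset[u,v]$ and a level $x\in\delta\mathbb Z$ with

$$|I|\le h^{7/4},\qquad|\gamma-x|\le2h^{3/2}\text{ on }I,\qquad L^x(I)\ge h^{5/4}.\tag{10}$$

*Step 2: the indices are unlikely all to be thin.* The crossings of $[-5h,5h]$ in $[u,v]$ alternate in direction, and the first and last are upward. Let $i_1<\dots<i_k$ be their indices.

We have $Z\le5h$ on $[u,S_{i_1}]$ and $Z\ge-5h$ on $[S_{i_k}',v]$. On $[S_{i_j}',S_{i_{j+1}}]$ we have $(-1)^{j-1}Z\ge-5h$. At all the times $S_{i_j},S_{i_j}'$ we have $|Z|\le5h$. As $\gamma$ is 1-Lipschitz, we obtain three properties that involve $B$ alone.

(a) The path $r\mapsto B(S_{i_1})-B(S_{i_1}-r)+r$, $0\le r\le S_{i_1}$, reaches $3/4$ before going below $-10h$.

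(b) For $j<k$, with $t=S_{i_j}'$, $t'=S_{i_{j+1}}$ and $\tilde B=(-1)^{j-1}B$, every $r\in[t,t']$ satisfies
$$\tilde B(r)-\tilde B(t)\ge-10h-(r-t),\qquad\tilde B(r)-\tilde B(t')\ge-10h-(t'-r).$$

(c) The path $r\mapsto B(S_{i_k}'+r)-B(S_{i_k}')+r$ reaches $3/4$ before going below $-10h$.

We bound the expected number of sequences of thin indices in $[0,K]$ with these properties. Given the past at a grid time $S$, the path stays within $h/2$ of $B(S)$ on $[S,S+h^2]$ with a fixed positive probability. Such intervals are disjoint. If $S$ satisfies (a), or (b) as the right end $t'$, then so does each time in such an interval, with $11h$ and $1/2$ in place of $10h$ and $3/4$. Expected numbers of grid times are therefore at most $Ch^{-2}$ times the integrals of the corresponding probabilities at deterministic times.

At a deterministic time (a) has probability at most $Ch$. The expected number of choices of $i_1$ is thus at most $CK/h$.

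Next consider (b) on a deterministic interval of length $t$. Apply the first inequality on its first third and the second inequality on its last third. These events are independent, and each has probability at most $Ch(1+t^{-1/2})$. Moreover (b) forces the total increment to be at most $11h+t$ in modulus. Given the outer thirds, this has probability at most $C(h+t)/\sqrt t$. So, given the past at $S_{i_j}'$, the expected number of choices of $i_{j+1}$ is at most

$$Ch^{-2}\Big(h^2+\int_{h^2}^1\frac{h^2(h+t)}{t^{3/2}}\,dt+Kh^2\Big)\le CK.$$

Finally (c) has conditional probability at most $Ch$. By the strong Markov property, the expected number of sequences of length $k$ is at most

$$(CK/h)\,q\,(CKq)^{k-1}\,Ch.$$

If $CKq\le1/2$, the sum over $k$ is $O(Kq)\le C_\epsilon K/\Lambda$. Otherwise the theorem is trivial. Hence, outside an event of the permitted probability, (10) is available for all $\gamma,u,v$.

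*Step 3: from local time to crossings.* Let $N(x,w,I')$ count the crossings of $[x-w,x+w]$ by $B$ in $I'$. Fix a set of $O_\epsilon(1)$ values $w\in[\delta/2,1]$. We claim that with probability at least $1-\delta$, for these $w$, all $x\in\delta\mathbb Z$ and all intervals $I'\subset[0,K]$,

$$\tfrac14L^x(I')-w\Lambda^2\le wN(x,w,I')\le L^x(I')+w\Lambda^2.\tag{11}$$

The local times at $x$ accumulated between the ends of successive crossings are independent exponential variables with mean $2w$. The local time up to the end of the first crossing is dominated by two such variables. If $I'$ contains $N$ crossings, then $L^x(I')$ lies between a sum of $N-1$ and a sum of $N+3$ consecutive variables.

A sum of $j$ of them lies in $[w(j-\Lambda^2/2),\,4w(j+\Lambda^2/2)]$, except with probability $Ce^{-c(j+\Lambda^2)}$. By Markov's inequality, outside an event of probability $\delta/2$ the numbers of levels visited and of crossings made in $[0,K]$ are at most a fixed power of $1/\delta$. A union bound proves (11).

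Take a geometric sequence $h^{3/2}=w_0>\dots>w_{j_0}=\delta$ with $j_0=\lceil8/\epsilon\rceil$. Then $4\le w_j/w_{j+1}\le h^{-1/4}$. Let $N_j$ count the crossings of $[-w_j,w_j]$ by $Z$ in the interval $I$ of (10). By (10), and (11) with $w=3w_0$, we have $w_0N_0\ge ch^{5/4}$.

Cut $I$ into at most $1+|I|/w_{j+1}$ pieces of length at most $w_{j+1}$. On each piece $|\gamma-x|\le2w_{j+1}$ for some $x\in\delta\mathbb Z$. There, each crossing of $[-w_j,w_j]$ by $Z$ contains a crossing of $[x-w_j/2,x+w_j/2]$ by $B$. Each crossing of $[x-3w_{j+1},x+3w_{j+1}]$ by $B$ contains a crossing of $[-w_{j+1},w_{j+1}]$ by $Z$. At most one crossing is lost at each cut. Applying (11) twice on each piece gives

$$w_{j+1}N_{j+1}\ge\tfrac1{24}w_jN_j-Cw_j\Lambda^2\Big(1+\frac{|I|}{w_{j+1}}\Big)\ge\tfrac1{24}w_jN_j-C\Lambda^2h^{3/2}.$$

Since $\Lambda^2h^{3/2}=o(h^{5/4})$ and $j_0$ is fixed, $\delta N_{j_0}\ge c_\epsilon h^{5/4}\ge\delta^\epsilon$ for small $\delta$. ∎

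### 5.4 Preparations for Theorems 1, 2 and 4

By scaling we take $\sigma=1$. By monotonicity in $b$ we may assume $1/\log n\le T\le C\log n$. Put

$$\Lambda=\log(1/b)\sim\tfrac25\log n,\qquad\ell=b^{-2},\qquad m=n\sqrt{b/\kappa}=T\ell.$$

Let $k_0$ maximise $\mu_i$ on $J_n$ and put $x_i=(i-k_0)/m$. We describe sets of indices by their $x$-coordinates. Uniformly for $|x_i|\le\Lambda$,

$$\mu_i-\mu_{i+1}=\frac bm\big(2x_i+o(1+|x_i|)\big),\qquad\mu_{k_0}-\mu_i=b\big(x_i^2+o(1+x_i^2)\big).\tag{12}$$

With $d_i=\mu_i-f_i$ we have

$$R_k-R_j=W_k-W_j+\sum_{j<i\le k}d_i.\tag{13}$$

Reversing the order of the data changes the sign of $R$. Each argument to the right of $k_0$ therefore has a reflected version on the left. We use two facts repeatedly.

**(A)** *If a weak string has error at most $b$, and $\mu_j-\mu_k>2b$ for some $j<k$ in $J_n$, then $R_i\ge0$ for some $i\in[j,k)$. For a smooth string we can take $R_i>0$.*

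Indeed, $f$ must decrease somewhere between $j$ and $k$.

**(B)** *Let $1\le X\le\Lambda/2$, $XT=o(\Lambda)$ and $\epsilon>0$. Whp the following holds for all smooth strings with error at most $b$. If $R_u\le-1/b$ and $R_v\ge1/b$ for some $u<v$ in $|x|\le2X$, then the string has at least $n^{2/5-\epsilon}$ local extreme values on $J_n$.*

To see this, interpolate $W$ by a Brownian motion and $R-W$ linearly. Scale time by $b^2$ and space by $b$. By (13), Theorem 3 applies with $K=\max(1,4XT)$ and $\delta=b\log n$. Whp the unscaled Brownian motion oscillates by less than $\frac12\log n$ on all unit intervals in $[0,n]$. Each crossing then yields a sign change of $R_k$.

The next lemma allows us to construct strings on $J_n$ only.

**Lemma 3** *The following holds whp. Suppose that $f_{n_1},\dots,f_{n_2}$ and $R_{n_1-1},\dots,R_{n_2}$ satisfy*

$$R_i-R_{i-1}=y_i-f_i,\qquad|d_i|<b,\qquad R_k\Delta_kf\le0,\qquad R_{n_1-1}<0<R_{n_2},$$

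*and that some $R_k$ is zero. Then they extend to a weak string and its residual sums. Hence there is a smooth string with error at most $b$ whose residual sums have the sign of $R_k$ wherever $R_k\ne0$.*

*Proof.* Whp $\max_{0\le k\le n}|W_k|\le n^{2/3}$, so that $R_{n_2}=o(n)$ by (13). Continue with $f_i=f_{n_2}$ for $i>n_2$. Since $\mu'<0$ near the right end of $J$, this reaches a first index $j<n$ at which $R_j$ would be non-positive. There put instead $f_j=y_j+R_{j-1}\le f_{n_2}$, so that $R_j=0$. For $i>j$ put $f_i=y_i$. Extend to the left by reflection and apply Lemma 1(iii). ∎

### 5.5 Proof of Theorem 1(i), (ii) and Theorem 2

*The case $T\to0$.* Suppose that a weak string has error at most $b$. By (A) and (12), $R_u\le0$ for some $x_u\in[-2,0]$. Likewise, for each fixed integer $j\ge0$, $R_v\ge0$ for some $x_v\in[j,j+2]$. Then $W_v-W_u\ge-(j+4)\sqrt{Tm}$ by (13). For every $N$, the upper limit of the probability that such a string exists is therefore at most

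$$P\Big(\max_{[j,j+2]}B\ge\min_{[-2,0]}B-1\ \text{ for }j=0,\dots,N\Big),$$

where $B$ is a two-sided Brownian motion. This tends to zero as $N\to\infty$. Theorem 1(i) and the first assertion of Theorem 2 follow.

*Lower bound in (ii).* Increasing $b$ if necessary, assume $T\ge\Lambda^{1/4}$. Put $X=10T/\log T$, so that $XT=o(\Lambda)$, and $s=2m/X=\frac15\ell\log T$. Cut $X\le x\le2X$ into $X^2/4$ intervals $[v,v+2s]$. The events

$$W_k-W_v\le-2bs-1/b\quad\text{for all }k\in[v+s,v+2s]$$

are independent. Each has probability at least $cP(W_s\le-3bs)\ge e^{-5b^2s}=1/T$ for large $n$. Since $X^2\gg T$, whp one of them occurs.

By (12), $\mu$ drops by more than $2b$ on $[v+s,v+2s]$. By (A), any smooth string with error at most $b$ has $R_k>0$ for some $k$ there, and then $R_v\ge1/b$ by (13). Reflection gives an index $u$ with $-2X\le x_u\le-X$ and $R_u\le-1/b$. Now apply (B).

*Upper bounds for $T\to\infty$.* Put $f_i=\min(\mu_i-b/3,\ \mu_{k_0}-2b/3)$ on $J_n$ and $R_{k_0}=0$. Then $b/3\le d_i\le2b/3$, and $f$ is unimodal and constant on a neighbourhood of $|x|\le1/2$. By (4) and (13), whp $R_k>0$ for $x_k\ge1/2$ and $R_k<0$ for $x_k\le-1/2$. So Lemma 3 applies.

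For $k>k_0$ the probability of a sign change between $k$ and $k+1$ is at most $P(|R_k|\le|\varepsilon_{k+1}|+b)\le C(k-k_0)^{-1/2}$, and similarly on the left. Hence $M_n(b)=O_P(\sqrt m)$, where $\sqrt m=n^{2/5+o(1)}$. This completes (ii).

For Theorem 2, approximate the same weak string by constrained strings that increase up to $k_0$ and decrease afterwards on $J_n$, using Lemma 1(iii). ∎

### 5.6 Proof of Theorem 1(iii)

Put $X=w\Lambda/T$, with $w\to0$ for the lower bound and $w\to\infty$ for the upper bound. Let $w$ vary so slowly that

$$1/\log\Lambda\le w\le\log\Lambda,\qquad X\to\infty,\qquad T/X\gg\log\Lambda.$$

This is possible because $\omega_n\ll T\ll\Lambda$. Define

$$r=\ell\,(T/X)^{2/3},\qquad s=\frac m{100X},\qquad N=\frac{Xm}r=w^{5/3}\Lambda^{5/3}T^{-4/3}.$$

Then $\ell\ll r\ll s\ll m$. By (12), $|\mu_{i+1}-\mu_i|\le5r^{-3/2}=b/(20s)$ on $|x|\le2X$. By (4), whp for all $j$ with $|x_j|\le2X$,

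$$|W_k-W_j|\le b|k-j|/20\quad\text{if }|k-j|\ge s,\tag{14}$$

$$|W_k-W_j|\le\sqrt{|k-j|}\,\log\Lambda\quad\text{if }|k-j|\ge\ell\text{ and }|x_k|\le2X.\tag{15}$$

For (15) we apply (4) to dyadic lengths. We write $\bar y(j,k]$ for the mean of $y_{j+1},\dots,y_k$.

*Lower bound.* Consider a smooth string with error at most $b$ and fewer than $n^{1/5}$ local extreme values. By (B), whp either $R<1/b$ on $0\le x\le X$ or $R>-1/b$ on $-X\le x\le0$. By reflection assume the former. Cut $X/2\le x\le X$ into $N/(2\log^2\Lambda)$ blocks of length $r\log^2\Lambda$. We show that $R$ takes both signs in each block.

Whp every block contains indices $k,k+\ell$ with $W_{k+\ell}-W_k\le-3/b$, since it offers at least $\log^2\Lambda$ independent trials. Then $R_{k+\ell}<0$.

Suppose that $R\le0$ on a whole block. Let $u$ and $v$ be the nearest indices on either side with $R>0$. By (A) they are within distance $m$ of the block. The string is non-decreasing on $(u,v]$, so at the midpoint $k$,

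$$\bar y(u,k]<\bar f(u,k]\le\bar f(k,v]<\bar y(k,v].$$

But (12) gives $\bar\mu(u,k]-\bar\mu(k,v]\ge cr^{-1/2}\log^2\Lambda$, while the two noise means are $O(r^{-1/2})$ by (15). This is a contradiction. Thus $M_n(b)\ge cN/\log^2\Lambda$ whp.

*Upper bound: the construction.* Let $p$ be a $(b/2,b/2,0)$-point with $X/2\le x_p\le X$. Let $\hat F$ be the least concave majorant of $Y_k=\sum_{i\le k}y_i$ on $[k_0,p]$. Its slopes are (Robertson, Wright and Dykstra, 1988)

$$\hat f_i=\min_{k_0\le j<i}\ \max_{i\le k\le p}\bar y(j,k]=\max_{i\le k\le p}\ \min_{k_0\le j<i}\bar y(j,k].$$

Taking $j=i-s$ and using (14) gives $\hat f_i\le\mu_i+b/10$ for $i\ge k_0+s$. Taking $k=i+s$ gives $\hat f_i\ge\mu_i-b/10$ for $i\le p-s$. For the remaining $i$, the choice $k=p$ and (2) give $\hat f_i\ge\mu_i-11b/20$.

Let $q$ be the last index with $\hat f_q>\mu_{k_0}-b/2$. It is a vertex of $\hat F$, and these bounds show that $1/2\le x_q\le1$. Put $R_p=0$ and

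$$f_i=\begin{cases}\mu_i-b/2&\text{if }i\le k_0\text{ or }i>p,\\ \mu_{k_0}-b/2&\text{if }k_0<i\le q,\\ \hat f_i&\text{if }q<i\le p.\end{cases}$$

Then $|d_i|<b$, and the residual sums have the following signs.

- For $k>p$ we have $R_k>0$ by (2).
- On $[q,p]$ we have $R=Y-\hat F\le0$. Almost surely equality holds exactly at the vertices, and $f$ changes only there.
- On $[k_0,q)$ we have $R<0$, because $\hat f_i>f_i$ for $k_0<i\le q$.
- For $k<k_0$ we have $\sum_{k<i\le q}d_i\ge b(q-k)/7$ by (12), so $R_k<0$ by (14).

Lemma 3 gives $M_n(b)\le2V(p)+1$, where $V(p)$ is the number of vertices in $[q,p)$.

*Upper bound: counting vertices.* For $k<p$ put

$$t=\min(p-k,r),\qquad t'=\max(t,\ell),\qquad\rho=2(t')^{-1/2}\log\Lambda.$$

A supporting slope $z$ at a vertex $k\in[q,p)$ satisfies $\bar y(k,k+t]\le z\le\bar y(k-t',k]$. Use (15), and (2) if $t<\ell$. This gives $|z-\mu_i|\le\rho$ for $|i-k|\le r$. Hence

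$$W_j-W_k\le\rho|j-k|\quad\text{for }k-t'\le j\le k+t.\tag{16}$$

For fixed $k<p$ we bound the probability that $p$ is a point and (16) holds.

If $t\ge\ell$, apply (5) on the disjoint stretches to the left of $k$, from $k$ to $k+t/2$, from $p-\ell/2$ to $p$, and to the right of $p$. The probability is at most $Cb^2t^{-1}\log^2\Lambda$.

If $t<\ell$, the stretches to the left of $k$ and to the right of $p$ contribute $C\rho$ and $Cb$. The outer thirds of $[k,p]$ contribute $Ct^{-1/2}\log\Lambda$ and $Ct^{-1/2}$. The middle third contributes $C\rho\sqrt t$, because $|W_p-W_k|\le\rho t$. The product is at most $Cb^3t^{-1/2}\log^3\Lambda$.

Summing over $k_0\le k<p$ gives at most $Cb^2N\log^3\Lambda$. Summing over $p$, the expected number of such pairs is at most $Cw\Lambda N\log^3\Lambda$. By Lemma 2(ii) there are whp at least $\Lambda$ points $p$. By Markov's inequality, whp one of them has $V(p)\le N\log^5\Lambda$. ∎

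### 5.7 Proof of Theorem 1(iv)

By monotonicity assume $0<\theta<\infty$, so that $mb^2/\Lambda\to5\theta/2$. Cut $0\le x\le2$ into intervals $[z,z+\eta)$, and treat the left side by reflection.

*Existence.* Put $\alpha'=1-\eta$ and $\alpha=1-(z+\eta)^2-2\eta$, using only the intervals with $\alpha>0$. Suppose that one of them contains an $(\alpha b,\alpha'b,0)$-point $p$. Put

$$f_i=\mu_{k_0}-\alpha'b\ \text{ for }k_0<i\le p,\qquad f_i=\mu_i-\alpha'b\ \text{ otherwise},$$

and $R_p=0$. Then $\alpha b\le d_i\le\alpha'b$ for $i\le p$, and $d_i=\alpha'b$ for $i>p$. By (2) and (13), $R_k<0$ for $k<p$ and $R_k>0$ for $k>p$. Lemma 3 gives $M_n(b)=1$.

*Necessity.* Suppose that a smooth string has error at most $b$ and one local extreme value on $J_n$. By (A), the only sign change of $R$ is from negative to positive. Either the first index with $R>0$ is at least $k_0$, or the last index with $R<0$ is at most $k_0$. By reflection assume the former, and call the index $p$. By (A), $x_p<2$.

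Since $f_i\ge f_{k_0}\ge\mu_{k_0}-b$ on $[k_0,p]$, we have $d_i\le b(1-x_i^2+o(1))$ there. If $x_p\in[z,z+\eta)$, put $\alpha=\min\{1,(1-z^2)_++\eta\}$. Note that $\Lambda^{1/4}\ell=o(m)$. For $|k-p|\le\Lambda^{1/4}\ell$, (13) therefore gives

$$W_p-W_k+\alpha b(p-k)\ge R_p-R_k>0\qquad(k<p),$$

$$W_k-W_p+b(k-p)\ge R_k-R_p\ge-R_p\ge-\varepsilon_p-b\qquad(k>p).$$

Whp $\max_{1\le i\le n}\varepsilon_i+b<\Lambda$. Thus $p$ is a local $(\alpha b,b,\Lambda)$-point, and whp a point by (4).

Lemma 2(i) now bounds $P(M_n(b)\ne1)$ from both sides. As $\eta\to0$, both limits tend to

$$\exp\Big(-2\cdot\frac{5\theta}2\int_{-1}^1(1-x^2)\,dx\Big)=e^{-20\theta/3}.\qquad∎$$

### 5.8 Proof of Theorem 4

Choose $b$ so that $T=\tau\log n$. On an interval of length $m$, (3) bounds the mean residual by $b$, and the mean noise is $o_P(b)$. By (12), the means of $(f-\mu_{k_0})/b$ are therefore, up to $o_P(1)$,

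- at least $-13/12$ on $|x|\le1/2$,
- at most $-4/3$ on each of $[1,2]$ and $[-2,-1]$,
- at least $-40/3$ on each of $[3,4]$ and $[-4,-3]$.

So $f$ has a local maximum in $|x|\le2$. If this is its only local extreme value on $|x|\le4$, then $d_i\le14b$ on $|x|\le3$.

Once the sign change is located, the two displayed inequalities in Section 5.7 use only upper bounds on $d_i$. They show that whp there is then a $(14b,14b,\Lambda)$-point in $|x|\le2$. By Lemma 2(i), with $\xi=10\tau$, the probability that there is no such point tends to $e^{-C\tau}$. ∎

## 6 Conclusions

For Gaussian noise and a non-degenerate interior peak, we have determined how far the choice of weights can improve the smooth taut string. Changing the differentiable penalty makes no difference. Without constraints, the correct modality costs a uniform error of order $(\log n/n)^{2/5}$. An error of smaller order than $n^{-2/5}(\log n\log\log n)^{1/5}$ forces at least $n^{2/5-o(1)}$ spurious extremes. Kovac's monotonicity constraints remove both obstructions, but not the barrier at $n^{-2/5}$.

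We have not determined the behaviour for $T\asymp\omega_n$, nor how closely weights computed from the data alone can approach these bounds.

## References

Bass, R. F. and Burdzy, K. (2001). The supremum of Brownian local times on Hölder curves. *Ann. Inst. H. Poincaré Probab. Statist.*, 37:627–642.

Bass, R. F. and Burdzy, K. (2023). The supremum of Brownian local times on Hölder curves, II. arXiv:2307.13001.

Berman, S. M. (1983). Nonincrease almost everywhere of certain measurable functions with applications to stochastic processes. *Proc. Amer. Math. Soc.*, 88:141–144.

Chang, J. T. and Peres, Y. (1997). Ladder heights, Gaussian random walks and the Riemann zeta function. *Annals of Probability*, 25:787–802.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution (with discussion). *Annals of Statistics*, 29:1–65.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Annals of Statistics*, 37:2597–2625.

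Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electronic Journal of Statistics*, 3:41–75.

Dvoretzky, A., Erdős, P. and Kakutani, S. (1961). Nonincrease everywhere of the Brownian motion process. *Proc. Fourth Berkeley Symposium*, II:103–116.

Knight, F. B. (1981). *Essentials of Brownian Motion and Diffusion*. American Mathematical Society, Providence.

Kovac, A. (2007). Smooth functions and local extreme values. *Computational Statistics and Data Analysis*, 51:5155–5171.

Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probability Theory and Related Fields*, 91:115–132.

Mörters, P. and Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.

Peres, Y. (1996). Points of increase for random walks. *Israel Journal of Mathematics*, 95:341–347.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley, Chichester.

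Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.*, 87:187–197.

Spitzer, F. (1960). A Tauberian theorem and its probability interpretation. *Trans. Amer. Math. Soc.*, 94:150–169.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.
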